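\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{bm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bp}{\bm{\pi}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bC}{\bm{C}}
\newcommand{\Pt}{\bm{P}_{\bm{\theta}}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\CUT}{CUT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Catch-Up Time of a Bayesian Code \\ and Where It Can Be Beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
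The catch-up time of a computable code is the last data length at which the code exceeds Kolmogorov complexity by a given margin. D\k{e}bowski asked for which parameters a Bayesian code catches up and whether this time can be known. He conjectured that other codes are much faster. We settle these problems at his margin, for all computable families of nonatomic finite-alphabet sources that have a computable consistent estimator.

For every parameter, computable or not, we determine the tail of the Bayesian catch-up time up to constant factors. It involves only the prior and the complexity of the parameter's digits. The code catches up exactly at the Martin-L\"of random parameters. There the quantiles grow like the busy beaver function relative to the parameter.

Among these parameters, the Bayesian tail is optimal up to a constant factor if and only if the parameter is 2-random. A single computable code is faster at all the others. Finally, for a set of coin biases of Hausdorff dimension one, a polynomial-time code catches up although no computable Bayesian code ever does.
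\end{abstract}

\section{How long does a good code lag behind?}
\label{secIntro}

A statistician must use a computable code, whereas the distribution of the data is usually noncomputable. For this reason D\k{e}bowski \cite{Debowski09a} proposed to compare the code length with the prefix Kolmogorov complexity $K$ of the data. From Barron's inequality \cite{Barron85} he deduced that a computable Bayesian code eventually stays within a small margin of $K$, for prior-almost all parameters.

This leaves two things undetermined: the exceptional parameters and the meaning of ``eventually''. Both were posed as open problems in \cite{Debowski09a}. Motivated by the slow switching of Bayesian mixtures \cite{ErvenGrunwaldRooij12}, that paper also conjectured that some codes reach the margin much sooner than Bayesian ones.

Let us fix the setting. The data alphabet $\X$ is finite and logarithms are binary. We write $x^n$ for the first $n$ symbols of $\bx\in\X^\infty$, $[w]$ for the cylinder of a string $w$, and $\preceq$ for the prefix relation. We put $m(w):=2^{-K(w)}$.

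By a \emph{code} $\bC$ we mean a computable system of binary prefix codes, one for each data length. Thus $\sum_{|w|=n}2^{-|\bC(w)|}\le1$. A header $c(n)$ which encodes the length turns $\bC$ into a prefix code for all strings. The margin in \cite{Debowski09a} is $|c(n)|+1$, so the header cancels and we obtain the following definition with $b=1$.\footnote{Codes have to be compared in this way, with each margin tied to the code's own header. Otherwise one speeds up any Bayesian code just by shortening the header while keeping the old margin.}

\begin{definition}[catch-up time]
Fix an integer $b$. A string $w$ is \emph{late} for $\bC$ if $|\bC(w)|-K(w)\ge b$. We put
\[
\CUT(\bx;\bC):=\sup\{n\ge1: x^n\text{ is late for }\bC\},
\]
where $\sup\emptyset=0$.
\end{definition}

Our results hold for every $b$, and two codes under comparison may use different values. Constants may depend on these values, on the codes, and on the model.

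\begin{definition}[learnable model]
A \emph{learnable model} consists of a Borel set $\bT\subset\{0,1\}^\infty$, nonatomic probability measures $\Pt$ on $\X^\infty$ for $\bt\in\bT$, and a computable prior $\bp$ with $\bp(\bT)=1$, such that:
\begin{enumerate}
\item one program with oracle $\bt$ computes $\Pt(w)$ to any precision, for all $\bt\in\bT$;
\item some computable estimator $\hat\theta$, mapping $\X^n$ to $\{0,1\}^n$, satisfies $\lim_n\Pt(\theta^k\preceq\hat\theta(x^n))=1$ for all $k$ and all $\bt\in\bT$.
\end{enumerate}
We assume that $\bP(w):=\int\Pt(w)\,d\bp(\bt)$ is positive for all $w$. A \emph{Bayesian code} is a code with $|\bC(w)|=-\log\bP(w)+O(1)$.
\end{definition}

No rate of convergence is required of the estimator. For coin tossing, let $\bt$ be the binary expansion of the bias in $(0,1)$, terminating if possible. An estimator is the shortest dyadic fraction within $n^{-1/3}$ of the observed frequency. At the other extreme, take the aperiodic stationary ergodic sources whose block probabilities are not dyadic fractions, and let $\bt$ interleave the digits of all these probabilities. Block frequencies give an estimator. In both cases any computable prior carried by $\bT$ is allowed.

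Our first result is that the catch-up time is governed by
\begin{align}
\label{Lambda}
\Lambda_n(\bt):=\sum_{k\ge n}\frac{2^{-K(\theta^k)}}{\bp(\theta^k)},
\end{align}
where division by zero gives $\infty$. In Section \ref{secLaw} we prove that a Bayesian code satisfies
\[
1-e^{-a\Lambda_n(\bt)}\le\Pt(\CUT\ge n)\le A\Lambda_n(\bt)
\]
for \emph{all} $n$ and \emph{all} $\bt\in\bT$. The family $\{\Pt\}$ enters only through the positive constants $a$ and $A$. It follows that the quantiles of the catch-up time have no computable bound, even for someone who is told the parameter.

Our second result locates exactly where the conjecture is true, among the parameters at which the Bayesian code catches up. In Section \ref{secOptimal} we show that the Bayesian tail can be improved by more than a constant factor if and only if $\bt$ fails to be 2-random, that is, random relative to the halting problem. Hence the conjecture, read as a statement about tails, is false for prior-almost all parameters. For a coin with Chaitin's $\Omega$ as its bias, it is true by a whole Turing jump. In Section \ref{secNever} we go beyond random parameters and find coins for which a polynomial-time code has a finite catch-up time while all Bayesian codes have an infinite one.

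The closest earlier results concern only whether the code catches up. It follows from Vovk and V'yugin \cite{VovkVyugin93} that it does at random parameters. D\k{e}bowski \cite{Debowski09b} proved the converse for uniformly discretizable models, where one can compute how much data is needed to learn given digits of the parameter. See also Takahashi \cite{Takahashi08}. The full sum $\Lambda_1$ is the randomness test of G\'acs \cite{Gacs80}, known also from the ample excess lemma of Miller and Yu \cite{MillerYu08}. That 2-randomness is characterized by infinitely many incompressible prefixes is due to Miller \cite{Miller04} and to Nies, Stephan, and Terwijn \cite{NST05}, and we use their ideas in Section \ref{secOptimal}. The main new ingredient is a way of converting each short description of the parameter into a late event of the right probability, with different descriptions yielding independent events.

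\section{The law of the catch-up time}
\label{secLaw}

We fix a learnable model for this section and the next. The following facts are standard \cite{LiVitanyi97,DowneyHirschfeldt10}.
\begin{enumerate}
\item \emph{Coding theorem.} If $g\ge0$ is a lower semicomputable function of strings with a finite sum, then $g\le Am$ for a constant $A$. This also holds relative to any oracle.
\item A sequence $\bt$ is \emph{random} (Martin-L\"of random for $\bp$) if and only if $m(\theta^k)/\bp(\theta^k)$ is bounded. Every nonnegative lower semicomputable $\bp$-integrable function is finite at random sequences. Consequently, $\bt$ is random if and only if $\Lambda_1(\bt)<\infty$.
\end{enumerate}
A function on $\bT$ will be called lower semicomputable if it has such an extension to $\{0,1\}^\infty$. The choice of the extension does not affect integrals. A computation of $k$ steps reads at most the first $k$ digits of its oracle.

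\begin{theorem}
\label{theoLaw}
For a Bayesian code $\bC$ there are $a,A>0$ such that, for all $\bt\in\bT$ and $n\ge1$,
\begin{align}
\label{Law}
1-e^{-a\Lambda_n(\bt)}\le\Pt(\CUT(\bx;\bC)\ge n)\le A\Lambda_n(\bt).
\end{align}
\end{theorem}

\subsection{The upper bound}

\begin{lemma}
\label{theoTail}
Let $f_1,f_2,\ldots\ge0$ be uniformly lower semicomputable, with $\sum_N\int f_N\,d\bp<\infty$. Then there is an $A$ such that $\sum_{N\ge n}f_N(\bt)\le A\Lambda_n(\bt)$ for all $n$ and $\bt$.
\end{lemma}
\begin{IEEEproof}
For $|\sigma|\ge N$, let $\ell_N(\sigma)\ge0$ be the best lower bound for $f_N$ found in $|\sigma|$ steps with oracle $\sigma$. For $|\sigma|<N$, let $\ell_N(\sigma):=0$. Put
\[
g(\theta^k):=\sum_{N\le k}\bigl[\ell_N(\theta^k)-\ell_N(\theta^{k-1})\bigr]\ge0 .
\]
Then $\sum_\sigma g(\sigma)\bp(\sigma)=\sum_N\int f_N\,d\bp$, so the coding theorem yields $g\bp\le Am$. It remains to note that $\sum_{N\ge n}f_N(\bt)\le\sum_{k\ge n}g(\theta^k)$.
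\end{IEEEproof}

For later use, we let the prior be reweighted according to the data length.

\begin{lemma}
\label{theoUpper}
Let $h_1,h_2,\ldots$ be a computable sequence of positive rational functions, each depending on finitely many digits of $\bt$. Put
\begin{align}
\label{Reweighted}
\rho(w):=\int\Pt(w)h_{|w|}(\bt)\,d\bp(\bt).
\end{align}
For each rational $\epsilon>0$ there is an $A$ such that, for all $\bt\in\bT$ and $n$,
\[
\Pt\bigl(\exists N\ge n:\ m(x^N)>\epsilon\rho(x^N)\bigr)
\le\frac{A\Lambda_n(\bt)}{\inf_{N\ge n}h_N(\bt)} .
\]
\end{lemma}
\begin{IEEEproof}
Let $\bm{J}$ be the joint law of $(\bt,\bx)$. The numbers $\bm{J}([\sigma]\times[w])$ are lower semicomputable and add up to one for fixed $|\sigma|$ and $|w|$. Hence they are computable, and so is $\rho$. The set $V:=\{w:m(w)>\epsilon\rho(w)\}$ is therefore computably enumerable. Apply Lemma \ref{theoTail} to $f_N(\bt):=h_N(\bt)\Pt(x^N\in V)$. This is allowed since $\sum_N\int f_N\,d\bp=\sum_{w\in V}\rho(w)\le1/\epsilon$.
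\end{IEEEproof}

For a small enough $\epsilon$, all late strings of a Bayesian code satisfy $m(w)>\epsilon\bP(w)$. Taking $h_N=1$ gives the upper bound in (\ref{Law}).

\subsection{Tools for lower bounds}

To make strings late, it suffices to enumerate them sparingly.

\begin{lemma}
\label{theoLate}
Let $\bC$ be any code. Let $W_1,W_2,\ldots$ be uniformly computably enumerable sets with $\sum_{w\in W_r}2^{-|\bC(w)|}=O(4^{-r})$. Then, for all large $r$, every string in $W_r$ is late for $\bC$.
\end{lemma}
\begin{IEEEproof}
The function $g(w):=\sum_{r:w\in W_r}2^{r-|\bC(w)|}$ is lower semicomputable and summable. Hence $K(w)\le|\bC(w)|-r+O(1)$ for $w\in W_r$.
\end{IEEEproof}

We will build the sets $W_r$ from three components.

\emph{Estimates.} By dominated convergence, $\bm{J}(\theta^j\not\preceq\hat\theta(x^n))\to0$ as $n\to\infty$. These numbers are computable. So we can compute lengths $1\le N_1<N_2<\cdots$ such that the first $j$ digits $t_j(\bx)$ of $\hat\theta(x^{N_j})$ satisfy
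\begin{align}
\label{Error}
\bm{J}\bigl(t_j(\bx)\ne\theta^j\bigr)\le4^{-j}.
\end{align}

\emph{Fair coins.} Let $I_{\bt}(w)\subset[0,1]$ be the closed interval of length $\Pt(w)$ assigned to $w$ in arithmetic coding. Since $\Pt$ is nonatomic, the intervals $I_{\bt}(x^n)$ shrink to a point $F_{\bt}(\bx)$, which is uniformly distributed under $\Pt$.

Take a finite set $D$ of positions and a pattern $u\in\{0,1\}^D$. Let $O$ be the interior of the set of numbers in $[0,1]$ whose binary digits read $u$ on $D$. Put
\[
\cR_{\bt}(D,u):=\{\bx:F_{\bt}(\bx)\in O\}.
\]
This event has $\Pt$-probability $2^{-|D|}$. Events with the same $D$ and different $u$ are disjoint. Events with pairwise disjoint sets $D$ are independent.

With oracle $\bt$ we can enumerate the strings $w$ for which $I_{\bt}(w)\subset O$. Let $\cR_\sigma(D,u)$ be the union of the cylinders $[w]$, $|w|\le|\sigma|$, enumerated in $|\sigma|$ steps with oracle $\sigma$. These sets grow when $\sigma$ is extended, and for $\bt\in\bT$,
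\begin{align}
\label{Exhaust}
\textstyle\bigcup_k\cR_{\theta^k}(D,u)=\cR_{\bt}(D,u).
\end{align}

\emph{Requests.} A \emph{request} is a pair $(r,p)$, where $r\ge1$ and $p$ is a halting program of the universal prefix machine whose output is a binary string $\sigma$. Put $\delta:=2^{-|p|-2r}$. We attach to the request an integer $d\ge0$ with
\begin{align}
\label{Request}
2^{-d}\bp(\sigma)\le\delta,
\qquad
2^{-d}\ge\min\Bigl\{1,\frac{\delta}{4\bp(\sigma)}\Bigr\}.
\end{align}
To do so, compute a rational $y\in[\bp(\sigma),\bp(\sigma)+\delta/2]$ and take the least $d\ge0$ with $2^{-d}y\le\delta$. If $d\ge1$ then $y>\delta$, hence $y\le2\bp(\sigma)$, and minimality gives the second inequality.

We also attach a set $D$ of $d$ positions, disjoint from the sets of all previously enumerated requests, and the number
\[
j_0:=|\sigma|+|p|+2r+d .
\]
Note that $\sum_{j\ge j_0}4^{-j}\le\delta$. By the Kraft inequality, the numbers $\delta$ for a fixed $r$ add up to at most $4^{-r}$.

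\subsection{The lower bound}

\begin{IEEEproof}[Proof of Theorem \ref{theoLaw}]
For a request $(r,p)$, let $\mathcal{E}_{r,p}$ be the set of $\bx$ such that, for some $j\ge j_0$,
\begin{align}
\label{Event}
\sigma\preceq t_j(\bx)\quad\text{and}\quad\bx\in\cR_{t_j(\bx)}(D,0),
\end{align}
where $0$ is the all-zero pattern. Condition (\ref{Event}) can be decided from $x^{N_j}$. Put into $W_r$ the string $x^{N_j}$ for the least such $j$. The strings contributed by one request form a prefix-free set, generate $\mathcal{E}_{r,p}$, and have length at least $|\sigma|$.

Suppose that $\bt\in\bT$, $\bx\in\mathcal{E}_{r,p}$, and $t_j(\bx)=\theta^j$ for all $j\ge j_0$. Then $\sigma\preceq\bt$ and $\bx\in\cR_{\bt}(D,0)$. By (\ref{Error}) and (\ref{Request}),
\[
\bP(\mathcal{E}_{r,p})\le2^{-d}\bp(\sigma)+\sum_{j\ge j_0}4^{-j}\le2\delta .
\]
Thus $\sum_{w\in W_r}\bP(w)\le2\cdot4^{-r}$. By Lemma \ref{theoLate} we can fix an $r$, independent of $\bt$, for which all strings in $W_r$ are late.

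Now let $\sigma\preceq\bt\in\bT$ and fix $k\ge|\sigma|$. If $\bx\in\cR_{\theta^k}(D,0)$ and $\theta^k\preceq t_j(\bx)$ for some $j\ge j_0$, then (\ref{Event}) holds. By consistency, $\Pt(\theta^k\preceq t_j(\bx))\to1$ as $j\to\infty$. Hence $\Pt(\cR_{\theta^k}(D,0)\setminus\mathcal{E}_{r,p})=0$, and (\ref{Exhaust}) gives
\[
\Pt\bigl(\cR_{\bt}(D,0)\setminus\mathcal{E}_{r,p}\bigr)=0 .
\]

Apply this to a shortest program for each $\theta^k$, $k\ge n$, and let $d_k$ be the attached integers. We obtain independent events of probabilities $2^{-d_k}$, each of which almost surely implies $\CUT\ge n$. Using (\ref{Request}) and $1-\min\{1,y\}\le e^{-y}$, we conclude that
\[
\Pt(\CUT<n)\le\prod_{k\ge n}(1-2^{-d_k})\le\exp\bigl(-4^{-r-1}\Lambda_n(\bt)\bigr).
\]
\end{IEEEproof}

Theorem \ref{theoLaw} has two corollaries. The first is immediate, since $\Lambda_n(\bt)\to0$ for random $\bt$ and $\Lambda_n(\bt)=\infty$ for all $n$ otherwise.

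\begin{corollary}
For $\bt\in\bT$, the Bayesian catch-up time is $\Pt$-almost surely finite if $\bt$ is random, and $\Pt$-almost surely infinite if it is not.
\end{corollary}

For the second, let $K(k|\bt)$ be the prefix complexity of a number $k$ with oracle $\bt$. Define
\begin{align*}
\omega_n(\bt)&:=\textstyle\sum_{k\ge n}2^{-K(k|\bt)},\\
B_{\bt}(j)&:=\max\{k:K(k|\bt)\le j\},\\
q_{\bt}(j;\bC)&:=\min\{n:\Pt(\CUT(\bx;\bC)\ge n)\le2^{-j}\}.
\end{align*}
Thus $B_{\bt}$ is the busy beaver function relative to $\bt$ and $q_{\bt}$ lists the quantiles of the catch-up time.

\begin{corollary}
\label{theoBeaver}
Let $\bC$ be a Bayesian code and let $\bt\in\bT$ be random. Then $\Pt(\CUT(\bx;\bC)\ge n)$, $\Lambda_n(\bt)$, and $\omega_n(\bt)$ agree up to positive factors independent of $n$. For large $j$,
\[
B_{\bt}(j-O(1))\le q_{\bt}(j;\bC)\le B_{\bt}(j+O(\log j)).
\]
In particular, the quantiles eventually exceed every function computable from $\bt$.
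\end{corollary}
\begin{IEEEproof}
Lemma \ref{theoTail} with $f_N(\bt)=2^{-K(N|\bt)}$ gives
\begin{align}
\label{OmegaLambda}
\omega_n(\bt)\le A\Lambda_n(\bt)
\end{align}
for all $\bt$, random or not. For random $\bt$, the terms of (\ref{Lambda}) are summable and lower semicomputable from $\bt$. So they are $O(2^{-K(k|\bt)})$, as observed in \cite{MillerYu08}. Since $\Lambda_n(\bt)$ is bounded, the first claim follows from (\ref{Law}).

The rest is the usual link between busy beavers and rates of convergence, cf.\ \cite{BienvenuShen12}. For $n=B_{\bt}(j)$ we have $\omega_n(\bt)\ge2^{-j}$. Conversely, suppose we know $j$ and the largest multiple of $2^{-j}$ strictly below $\omega_1(\bt)$. Approximating $\omega_1(\bt)$ from below until this multiple is passed, we find an $n$ with $\omega_n(\bt)\le2^{-j}$ and $K(n|\bt)\le j+O(\log j)$. Finally, $K(f(j)+1|\bt)=O(\log j)$ for every integer function $f$ computable from $\bt$.
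\end{IEEEproof}

\section{Bayes is fastest exactly at 2-random parameters}
\label{secOptimal}

A parameter is \emph{2-random} if it is Martin-L\"of random for $\bp$ relative to the halting set $\emptyset'$. Such parameters have prior probability one.

\begin{theorem}
\label{theoOptimal}
Let $\bC$ be a Bayesian code.
\begin{enumerate}
\item If $\bt\in\bT$ is 2-random, then every code $\bC'$ satisfies
\[
\inf_n\frac{\Pt(\CUT(\bx;\bC')\ge n)}{\Pt(\CUT(\bx;\bC)\ge n)}>0 .
\]
\item There is a code $\bC^*$ with $|\bC^*(w)|\le|\bC(w)|+O(1)$ such that, for every $\bt\in\bT$ which is random but not 2-random,
\[
\lim_{n\to\infty}\frac{\Pt(\CUT(\bx;\bC^*)\ge n)}{\Pt(\CUT(\bx;\bC)\ge n)}=0 .
\]
This remains true if $\bC$ in the denominator is replaced by a Bayesian code for any other computable prior on $\bT$.
\end{enumerate}
\end{theorem}

The sets $W_r$ of Section \ref{secLaw} will not do for the first claim, because a competing code can reserve short codewords for them. We let the pattern $u$ depend on the competitor.

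\begin{IEEEproof}[Proof of claim 1]
Call $2^{-|\bC'(w)|}$ the weight of $w$. For $\tau\in\{0,1\}^j$, let $G_\tau$ be the set of strings of length $N_j$ on which $t_j$ equals $\tau$. Let $\mu(\tau)$ be the total weight of $G_\tau$. Then $\sum_{|\tau|=j}\mu(\tau)\le1$. Compute rationals $\tilde\pi(\tau)\in[\bp(\tau),\bp(\tau)+8^{-j}]$. Given an integer $L$, call $\tau$ \emph{light} if $\mu(\tau)\le L\tilde\pi(\tau)$.

The strings of a given length which are not light have total prior probability at most $1/L$. Hence the sequences with only finitely many light prefixes form a set of probability at most $1/L$. This set is an effective union of effectively closed sets. With oracle $\emptyset'$, each of them can be enclosed in a clopen set with arbitrarily small excess probability. So their union is contained in an open set of probability at most $2/L$, enumerable from $\emptyset'$ uniformly in $L$. As $\bt$ is 2-random, we can fix an $L$ for which \emph{infinitely many prefixes of $\bt$ are light}.

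By (\ref{Exhaust}), there is an oracle program which, given $D$ and a parameter $\bm{\eta}\in\bT$, finds a $k$ such that
\[
\bP_{\bm{\eta}}(\cR_{\eta^k}(D,u))>2^{-|D|-1}\quad\text{for all }u\in\{0,1\}^D .
\]
Call $\tau$ \emph{ripe} for $D$ if this program, with oracle $\tau$, returns some $k\le|\tau|$ within $|\tau|$ steps, and the sets $\cR_\tau(D,u)$ are pairwise disjoint. All long enough prefixes of $\bt$ are ripe. Both lightness and ripeness are decidable.

Consider a request $(r,p)$ with its $\sigma,\delta,d,D,j_0$. Take the extensions of $\sigma$ which have length at least $j_0$ and are light and ripe for $D$. Let $T_{r,p}$ be the set of minimal ones in the prefix order. For $\tau\in T_{r,p}$, the classes
\[
\{w\in G_\tau:[w]\subset\cR_\tau(D,u)\},\qquad u\in\{0,1\}^D,
\]
are disjoint. Put into $W_r$ the first class of least weight. This weight is at most $2^{-d}L\tilde\pi(\tau)$. Since $T_{r,p}$ is prefix-free, the request contributes weight at most
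\[
L\Bigl(2^{-d}\bp(\sigma)+\sum_{j\ge j_0}2^j8^{-j}\Bigr)\le2L\delta .
\]
By Lemma \ref{theoLate}, we can fix an $r$ for which all strings in $W_r$ are late for $\bC'$.

Let $e_j(\bt):=\Pt(t_j(\bx)\ne\theta^j)$. The function $\sum_j2^je_j$ is lower semicomputable, and integrable by (\ref{Error}). Hence $e_j(\bt)\le2^{-j}$ for all large $j$.

Let $n$ be large. For $k\ge n$, let $p_k$ be a shortest program for $\theta^k$, and let $d_k,D_k$ be attached to $(r,p_k)$. The set $T_{r,p_k}$ contains a prefix $\theta^j$ of $\bt$, where $j\ge k$ and $j\ge d_k+2$. Let $u_k$ be the pattern chosen for this prefix and put
\[
\mathcal{F}_k:=\{\bx:t_j(\bx)=\theta^j\}\cap\cR_{\theta^j}(D_k,u_k).
\]
On $\mathcal{F}_k$ the string $x^{N_j}$ is late, so $\CUT(\bx;\bC')\ge n$. Ripeness gives
\[
\Pt(\mathcal{F}_k)\ge2^{-d_k-1}-2^{-j}\ge2^{-d_k-2}.
\]
The events $\cR_{\bt}(D_k,u_k)$ contain $\mathcal{F}_k$ and are independent. Thus $\Pt(\mathcal{F}_k\cap\mathcal{F}_l)\le2^{-d_k-d_l}$ for $k\ne l$.

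Put $S:=\sum_{k\ge n}2^{-d_k}$. For large $n$ we have $\Lambda_n(\bt)\le1/4$, and (\ref{Request}) yields
\[
4^{-r-1}\Lambda_n(\bt)\le S\le\Lambda_n(\bt)\le1/4 .
\]
By the Bonferroni inequality,
\[
\Pt(\CUT(\bx;\bC')\ge n)\ge\frac S4-\frac{S^2}2\ge\frac S8\ge4^{-r-3}\Lambda_n(\bt).
\]
Together with (\ref{Law}), this bounds the ratio away from zero for large $n$. The remaining finitely many ratios are positive since the numerator is nonincreasing in $n$.
\end{IEEEproof}

For the second claim we use a prior that changes with the data length. The trimming of a relativized test below follows \cite{NST05,BMSV10}.

\begin{IEEEproof}[Proof of claim 2]
Let $(\mathcal{U}_l)_{l\ge1}$ be a universal Martin-L\"of test relative to $\emptyset'$, with $\bp(\mathcal{U}_l)\le4^{-l}$. Run the enumeration of the cylinders of $\mathcal{U}_l$ for $n$ steps, using the $n$-step approximation of $\emptyset'$ as the oracle. Keep the longest initial part of the resulting list whose union has prior probability, computed to precision $4^{-l}$, at most $2\cdot4^{-l}$. Denote this union by $\mathcal{U}_{l,n}$.

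Then $\bp(\mathcal{U}_{l,n})\le3\cdot4^{-l}$. Every finite initial part of the true list is kept for all large $n$. Hence the functions
\[
h_n:=\frac14\Bigl(1+\sum_{l\le n}2^l\,\mathbf{1}_{\mathcal{U}_{l,n}}\Bigr)
\]
satisfy $\int h_n\,d\bp\le1$, and $h_n(\bt)\to\infty$ whenever $\bt$ is not 2-random.

The function $\rho$ in (\ref{Reweighted}) is computable, is at least $\bP/4$, and has sum at most one on each $\X^n$. So there is a code with $|\bC^*(w)|=-\log\rho(w)+O(1)$. If $\bt$ is random but not 2-random, Lemma \ref{theoUpper} and Corollary \ref{theoBeaver} give
\begin{align}
\label{Faster}
\Pt(\CUT(\bx;\bC^*)\ge n)\le\frac{A\Lambda_n(\bt)}{\inf_{N\ge n}h_N(\bt)}=o(\omega_n(\bt)).
\end{align}
On the other hand, (\ref{Law}) and (\ref{OmegaLambda}) apply to every computable prior on $\bT$. They bound the tail for its Bayesian code from below by $1-e^{-a\omega_n(\bt)}$ with some $a>0$.
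\end{IEEEproof}

\begin{example}[a gain of one Turing jump]
Take coin tossing with the uniform prior and let the bias be Chaitin's $\Omega$. This parameter is random and Turing equivalent to $\emptyset'$, so it is not 2-random. Given $l$, the oracle $\emptyset'$ can find a prefix of $\Omega$ in the true list for $\mathcal{U}_l$, and a stage after which the list up to this prefix no longer changes. By (\ref{Faster}), the quantiles $q_\Omega(j;\bC^*)$ are bounded by a function computable from $\emptyset'$. For a Bayesian code with any computable prior, the tail is at least a constant times $\omega_n(\Omega)$. Its quantiles therefore eventually exceed \emph{every} function computable from $\emptyset'$.
\end{example}

\section{Catching up where Bayes never does}
\label{secNever}

When a parameter is not random for one prior, it is natural to try another. One might expect that if any code catches up at all, then so does some Bayesian code, perhaps for a different model. This fails already for coin tossing.

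For a computable probability measure $\bQ$ which is positive on all strings, a \emph{code of $\bQ$} is a code of length $-\log\bQ(w)+O(1)$. Every Bayesian code has this form.

\begin{theorem}
\label{theoNever}
There are a code $\bC$ for binary data, with polynomial-time encoding and decoding, and a set of biases of Hausdorff dimension one with the following property. For independent tosses with a bias from this set, almost surely $\CUT(\bx;\bC)<\infty$, whereas the codes of all computable measures have infinite catch-up time.
\end{theorem}

The set is necessarily Lebesgue-null, by the theorem of \cite{Debowski09a} for the uniform prior. In the proof we repeatedly forbid a pattern of digits on which the universal semimeasure has put much mass. This device is familiar from negligible effectively closed classes, cf.\ \cite{BienvenuPorter16}. A measure loses such mass for good, whereas a code which knows the data length can recover it.

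\begin{IEEEproof}
For $\bt\in\{0,1\}^\infty$, let $\Pt$ be the Bernoulli measure with bias $\frac14+\frac12\sum_k\theta_k2^{-k}$. In this proof, $t_j(\bx)$ denotes the first $j$ binary digits of $2\bar x-\frac12$, where $\bar x$ is the frequency of ones in the first $2^{5j}$ tosses. If this number is outside $[0,1)$, let $t_j(\bx):=0^j$. For a block $B$ of consecutive positions ending at $j$, let $v_B(\bx)$ be the restriction of $t_j(\bx)$ to $B$.

Let $M$ be the universal lower semicomputable continuous semimeasure \cite{LiVitanyi97}. Its sum over any prefix-free set is at most one. It dominates each computable measure up to a constant factor.

\emph{Step 1: forbidden patterns.} Stage $s\ge1$ serves the number $i\ge1$ for which $s/2^{i-1}$ is an odd integer. Put $k_i:=\lceil2\log(i+1)\rceil\le2s$.

If $i$ has no open block, it opens the block $\{s^2+1,\ldots,s^2+k_i\}$. All blocks are thus disjoint. Otherwise let $B$ be its open block, ending at $j$. Let $Y_B$ be the set of strings $w$ of length $2^{5j}$ such that $v_{B'}(w)\ne u_{B'}$ for all blocks $B'$ closed earlier by $i$. Spend $s$ steps searching for a pattern $u$ with
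\begin{align}
\label{Close}
\sum\{M(w):w\in Y_B,\ v_B(w)=u\}>2^{-i-k_i}.
\end{align}
If one is found, close $B$ and call $u_B:=u$ its forbidden pattern.

The sets summed over in (\ref{Close}) at different closings by $i$ are disjoint and have a prefix-free union. So $i$ closes finitely many blocks and is left with a block $B_i$ that stays open. No pattern satisfies (\ref{Close}) for it, whence
\begin{align}
\label{Small}
\textstyle\sum_{w\in Y_{B_i}}M(w)\le2^{-i}.
\end{align}

\emph{Step 2: the code.} Let $\bH$ be the law of fair independent digits in which each closed block is conditioned to avoid its forbidden pattern. Define $\bH_s$ likewise, using only the blocks closed by stage $s$.

Conditioning on a block of $i$ multiplies probabilities by at most $(1-(i+1)^{-2})^{-1}$, and the product of these factors over all $i$ equals $2$. At most $\sqrt s$ blocks meet the first $s$ positions. All of them were opened before stage $s$, and each $i$ owns at most one that is still open at that stage. Therefore
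\begin{align}
\label{Dominate}
\bH(\sigma)\le2\bH_s(\sigma),\quad\bH(\sigma)\le2^{-s+\sqrt s}\quad\text{for }|\sigma|=s .
\end{align}
For $|w|=n$ and $s=\lceil\log n\rceil$, put
\[
\rho(w):=\sum_{|\sigma|=s}\bH_s(\sigma)\bP_{\sigma00\ldots}(w).
\]
This is a mixture of at most $2n$ rational Bernoulli distributions, which can be listed in time polynomial in $n$. Arithmetic coding yields a polynomial-time code $\bC$ of length $-\log\rho(w)+O(1)$.

For $\sigma\preceq\bt$ with $|\sigma|=s$, we have $\Pt(w)\le(1+2/n)^n\bP_{\sigma00\ldots}(w)$. So the measure $\bP_{\bH}:=\int\Pt\,d\bH$ satisfies $\bP_{\bH}\le2e^2\rho$. Late strings thus have $\bP_{\bH}(w)=O(m(w))$, which is summable. By the Borel--Cantelli lemma, $\CUT(\bx;\bC)<\infty$ holds $\bP_{\bH}$-almost surely.

\emph{Step 3: all computable measures fail.} Let $\mathcal{Z}_l$ be the set of $\bx$ such that $v_B(\bx)\ne u_B$ for all closed blocks $B$ ending after position $l$. This set is effectively closed. For $i\ge l$, each of its members has a prefix in $Y_{B_i}$. By (\ref{Small}), $\bQ(\mathcal{Z}_l)=0$ for every computable $\bQ$. An effectively closed null set contains no random sequence. Hence $-\log\bQ(x^n)-K(x^n)$ is unbounded above for $\bx\in\mathcal{Z}_l$, and the codes of $\bQ$ never catch up on $\bx$.

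It remains to see that $\bP_{\bH}(\bigcup_l\mathcal{Z}_l)=1$. Draw $\bt$ from $\bH$ and then $\bx$ from $\Pt$. If $t_j(\bx)\ne\theta^j$, then either the digits $\theta_{j+1},\ldots,\theta_{2j}$ are all equal, or $2\bar x-\frac12$ is at least $2^{-2j}$ away from its mean. By (\ref{Dominate}) and the Chebyshev inequality, this has probability at most
\[
2^{j+1}2^{-2j+\sqrt{2j}}+2^{-j}.
\]
The bound is summable. So almost surely $t_j(\bx)=\theta^j$ for all large $j$, and then $\bx$ belongs to some $\mathcal{Z}_l$.

By the Fubini theorem, the conclusion holds for $\bH$-almost all $\bt$. The second inequality in (\ref{Dominate}) and the mass distribution principle show that the corresponding biases form a set of Hausdorff dimension one.
\end{IEEEproof}

The margin in Theorem \ref{theoNever} cannot be widened by any computable nondecreasing function that tends to infinity. This holds even for individual sequences.

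\begin{theorem}
\label{theoSlack}
Let $\bC$ be a code and let $s(n)\ge0$ be a computable, nondecreasing, unbounded integer function. There are a computable measure $\bQ$ and a constant $A$ such that
\[
-\log\bQ(x^n)-K(x^n)\le s(n)+A
\]
for all $\bx\in\X^\infty$ and all $n>\CUT(\bx;\bC)$.
\end{theorem}
\begin{IEEEproof}
Normalize $2^{-|\bC(w)|}$ on $\X^N$ and continue with uniform independent symbols to get a measure $\bQ_N$. Let $N(k)$ be the least $N$ with $s(N)>k$. Put $\bQ:=\sum_{k\ge0}2^{-k-1}\bQ_{N(k)}$.

For every $n$ and $w\in\X^n$, spread the mass $m(w)$ over the extensions of $w$ of length $N:=N(s(n))>n$, in proportion to $\bQ_N$. The coding theorem gives a constant $a>0$ with
\[
m(x^N)\ge a\,m(x^n)\,\bQ_N(x^N)/\bQ_N(x^n).
\]
If $n>\CUT(\bx;\bC)$ then $x^N$ is not late, so $m(x^N)\le2^b\bQ_N(x^N)$. Hence $\bQ_N(x^n)\ge a2^{-b}m(x^n)$. The claim follows since $\bQ\ge2^{-s(n)-1}\bQ_N$.
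\end{IEEEproof}

\section{Conclusion}
\label{secConclusion}

At the margin of \cite{Debowski09a}, the performance of a Bayesian code is decided by the degree of randomness of the parameter. Martin-L\"of randomness is equivalent to catching up. Given that, 2-randomness is equivalent to catching up as fast as any computable code, up to a constant factor in the tail.

Corollary \ref{theoBeaver} shows that this margin admits no computable sample sizes for prescribed confidence levels. A slightly wider one does. Add to it a function $s(n)$ as in Theorem \ref{theoSlack}. Lemma \ref{theoUpper} with $h_N=2^{s(N)}$ then bounds the probability of exceeding the margin at some length $N\ge n$ by $A\Lambda_1(\bt)2^{-s(n)}$. For a random parameter, this is a computable function of $n$ times a single constant.

Theorem \ref{theoNever} leaves the following problem open.

\begin{question}
Is there an intrinsic description of the biases for which some code catches up almost surely? They include all biases that are random for a computable prior, and the inclusion is strict.
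\end{question}

\end{document}
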